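\documentclass{siamltex}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bI}{{\bf I}}
\newcommand{\Nex}{\mathrm{N}}
\renewcommand{\Re}{\mathrm{Re}\,}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\tr}{tr}

\title{A step size barrier for the rank-adaptive tree tensor network integrator started from product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-adaptive tree tensor network integrator of Ceruti, Lubich and Sulz is studied for Schr\"odinger equations with a growing number $d$ of spins. We assume a binary tree, pair interactions of bounded total strength per spin and between sibling subtrees, and a product initial state in which every spin has a mean-field velocity bounded away from zero. The substeps are solved exactly, and the step size $h$ is below a bound independent of $d$. The error of the first step before truncation tends to zero as $dh^2\to0$, but the numerical and exact solutions become orthogonal as $dh^2\to\infty$. Local observables fail as well. For matrix product states, the mean number of spins excited in that step is bounded independently of $d$ and $h$, whereas the exact number is at least of order $dh^2$. With hierarchical SVD truncation, and under a further condition that the transverse-field Ising chain satisfies, the numerical solution freezes: for a fixed step size, positive tolerance and final time, averaged one-spin observables tend to their initial values as $d\to\infty$. For identical non-interacting spins on a complete binary tree, the limits and exponents are determined explicitly.
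\end{abstract}

\section{Introduction}
Tree tensor networks (TTNs) represent tensors of high order $d$ with a number of parameters that is linear in $d$ at bounded ranks. We consider their use for the tensor Schr\"odinger equation
\begin{equation}\label{eq:schr}
\iu\dot A(t)=HA(t),\qquad A(0)=Y^0=u_1\otimes\dots\otimes u_d\in\C^{n_1\times\dots\times n_d},
\end{equation}
where $H$ is the Hamiltonian of $d$ spins with pair interactions. The rank-adaptive integrator of Ceruti, Lubich and Sulz \cite{CLS23}, which builds on the basis-update \& Galerkin (BUG) integrators of \cite{CKL22,CL22}, passes from the leaves of the tree to the root. At each vertex it solves a Galerkin equation in spaces spanned by the old and the new bases of the subtrees. Up to truncation errors it conserves norm and energy, and its error bound does not depend on small singular values. There are now parallel \cite{CKLS24} and second-order \cite{KS26} versions, and implementations for matrix product states (MPS) \cite{FMESWM26,PHG26}.

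The constants in the error bounds of \cite{CKLS24,CLS23,FMESWM26,KS26} grow with $d$, if only through the Lipschitz constant $\|H\|$. This need not be a defect of the methods. The norm error of Trotter splitting also grows with $d$, and yet that method approximates local observables of short-range systems with a step size independent of $d$; see \cite{CSTWZ21}. We therefore ask:
\begin{quote}
{\it What does the rank-adaptive TTN integrator compute when the step size is kept fixed and the tree grows?}
\end{quote}
Under the assumptions of Section~\ref{sec:spin} (bounded couplings, and no spin initially at rest in its mean field), we find a barrier at $h\sim d^{-1/2}$. Beyond it, the spins far from the root hardly move. This happens even for non-interacting spins, whose exact solution has rank one at all times.

The cause is the Galerkin step. A block of $n$ independent spins, each turned by an angle $h$, has the overlap $(\cos h)^n$ with its initial state. For $nh^2\gg1$, the matrix element of $H$ between these two states is exponentially small as well. A Galerkin method in their span then cannot get from the old state to the new one, although the span contains the exact result. In the TTN integrator the new basis is itself produced by Galerkin steps. We show that this feedback keeps the new basis at an angle from the old one that is bounded away from $\pi/2$, however large the subtree is.

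The exponential decay of many-particle overlaps is classical; see, e.g., \cite{K99}. Zaletel et al.~\cite{ZMKMP15} emphasized that an MPS time stepper should have an error per site independent of $d$, and that global Runge--Kutta and Krylov steps lack this property. To our knowledge, the question has not been analyzed for BUG integrators. Their failures reported in \cite{AC25,DSZ26} come from a large component of the vector field normal to the low-rank manifold, and this component vanishes for non-interacting spins. Our proof treats a time step as a recursion for $2\times2$ block Hamiltonians, in the manner of real-space renormalization \cite{JPFD78}.

Sections~\ref{sec:recap} and~\ref{sec:spin} describe the integrator, the assumptions, and the short-time behavior of the exact solution. In Section~\ref{sec:two} we derive the recursion.

Section~\ref{sec:barrier} proves the barrier for the first step on general binary trees. No truncation enters here, so the result applies with any truncation algorithm, up to the error of that algorithm.

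In Section~\ref{sec:freeze} we show, under one more condition on the couplings, that the numerical solution freezes over any fixed number of steps as $d\to\infty$. This result uses truncation by the hierarchical SVD \cite{G10} with an arbitrary positive tolerance, which is one of the options named in \cite[Section~4.2]{CLS23}. We do not prove it for Algorithm~7 of \cite{CLS23}, for truncations that enforce a minimal rank above one, or without truncation. Initial data of higher rank and the integrators of \cite{CKLS24,KS26} are not treated.

Section~\ref{sec:free} solves the recursion for non-interacting spins on a complete binary tree. There the overlap with the initial state after one step tends to $1/3$ instead of $0$. With truncation to rank one, the magnetization converges as $h\to0$ if and only if $dh^2\to0$.

The Appendix proves the estimates for a single Galerkin substep.

\section{Recap: The rank-adaptive integrator}\label{sec:recap}
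Let $\bar\tau$ be a binary tree with $d\ge2$ leaves. A subtree $\sigma\le\bar\tau$ has the set of leaves $L(\sigma)$, of cardinality $|\sigma|$. The depth $\dep(\sigma)$ is the number of edges between the roots of $\sigma$ and $\bar\tau$. Trees of maximal height give matrix product states. We write $\cH_\sigma=\bigotimes_{l\in L(\sigma)}\C^{n_l}$, and $\cH_\sigma'$ for the tensor product over the other leaves. Norms are Euclidean norms and the induced operator norms. Operators acting on some of the modes are extended by the identity.

\subsection{Rank-augmenting step}
For a starting tensor $Y^0\ne0$, let $\cU_\sigma\subset\cH_\sigma$ and $\cV_\sigma\subset\cH'_\sigma$ be the smallest subspaces with $Y^0\in\cU_\sigma\otimes\cV_\sigma$. In terms of subspaces, Algorithms 4--6 of \cite{CLS23} do the following for every $\sigma$, from the leaves to the root.
\begin{enumerate}
\item Set $\cX_\sigma=\cH_l\otimes\cV_l$ if $\sigma=l$ is a leaf, and $\cX_\sigma=\wh\cU_{\sigma_1}\otimes\wh\cU_{\sigma_2}\otimes\cV_\sigma$ if $\sigma=(\sigma_1,\sigma_2)$.
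\item Find $Y_\sigma(t)\in\cX_\sigma$, $0\le t\le h$, with $Y_\sigma(0)=Y^0$ and
$$
\langle X,\iu\dot Y_\sigma(t)-HY_\sigma(t)\rangle=0\qquad\text{for all }X\in\cX_\sigma .
$$
\item Let $\wh\cU_\sigma$ be the smallest subspace such that $\wh\cU_\sigma\otimes\cH_\sigma'$ contains both $Y^0$ and $Y_\sigma(h)$.
\end{enumerate}
The result is $\wh Y^1=Y_{\bar\tau}(h)$. To compare with \cite{CLS23}, note that the composed prolongations used there map isometrically onto $\cH_\sigma\otimes\cV_\sigma$, and that all substeps start from $Y^0$ by \cite[Lemma~6.1]{CLS23}. As in the analysis of that paper, the substeps are taken to be solved exactly. Then $\|\wh Y^1\|=\|Y^0\|$. Since $\wh\cU_\sigma\subset\wh\cU_{\sigma_1}\otimes\wh\cU_{\sigma_2}$, we also have
\begin{equation}\label{eq:nested}
\wh Y^1\in\wh\cU_\sigma\otimes\cH'_\sigma\qquad\text{for all }\sigma\le\bar\tau .
\end{equation}

\subsection{Truncation by the hierarchical SVD}\label{subsec:trunc}
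Let $\vartheta>0$ be the tolerance. For $\sigma<\bar\tau$, consider the matricization of $\wh Y^1$ with the row modes $L(\sigma)$. Let $r_\sigma\ge1$ be minimal such that the singular values after the first $r_\sigma$ have Euclidean norm at most $\vartheta$. The truncated tensor $Y^1$ is obtained by applying the orthogonal projections onto the first $r_\sigma$ left singular vectors to $\wh Y^1$, from the root to the leaves \cite{G10}. Repetition gives $\wh Y^2,Y^2,\dots$, all of norm at most $\|Y^0\|$. Statements about $Y^k$ are understood to apply as long as $Y^k\ne0$.

\section{Spin systems with product initial data}\label{sec:spin}

\subsection{Assumptions}
In \eqref{eq:schr}, let $\|u_l\|=1$, $P_l=u_lu_l^*$ and $Q_l=I-P_l$. Let
$$
H=\sum_l H_l+\sum_{l<l'}H_{ll'},
$$
where $H_l$ and $H_{ll'}=H_{l'l}$ are self-adjoint and act on the indicated modes. If the other spins have the density matrices $\rho=(\rho_{l'})$, the mean-field Hamiltonian of spin $l$ is
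$$
M_l(\rho)=H_l+\sum_{l'\ne l}\tr_{l'}(H_{ll'}\rho_{l'}).
$$
We assume the following.

1. The coupling per spin is bounded: $\|H_l\|+\sum_{l'\neq l}\|H_{ll'}\|\le1$ for all $l$.

2. The coupling between siblings is bounded: for all $\tau=(\tau_1,\tau_2)\le\bar\tau$,
$$
\sum_{l\in L(\tau_1)}\sum_{l'\in L(\tau_2)}\|H_{ll'}\|\le1 .
$$

3. No spin is initially at rest: for some $\beta\in(0,1]$ and with $\rho_{l'}=P_{l'}$,
\begin{equation}\label{eq:beta}
\|Q_lM_l(\rho)u_l\|\ge\beta\qquad\text{for all }l .
\end{equation}

The value $1$ of the bounds fixes the unit of time. On a tree of maximal height, assumption 2 follows from assumption 1 for any geometry of the interactions. The same is true for nearest-neighbor chains on any tree whose sets $L(\sigma)$ are intervals. In particular, consider the Ising chain of \cite[Section~7]{CLS23} with $\Omega>0$ and rescaled time,
\begin{equation}\label{eq:ising}
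H=-\frac1{\Omega+2}\Bigl(\Omega\sum_{l=1}^d\sigma_x^{(l)}+\sum_{l=1}^{d-1}\sigma_z^{(l)}\sigma_z^{(l+1)}\Bigr),\qquad u_l=(1,0)^\top .
\end{equation}
It satisfies the assumptions on such trees with $\beta=\Omega/(\Omega+2)$, and \eqref{eq:beta} even holds for all $\rho$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$.

\subsection{Excitations in the exact solution}
The mean number of spins that have left their initial state is
$$
\Nex(Y)=\frac{\langle Y,NY\rangle}{\|Y\|^2}\qquad\text{with}\qquad N=\sum_lQ_l .
$$
For \eqref{eq:ising}, the magnetization in $z$-direction is $1-2\Nex(Y)/d$. The next lemma uses standard commutator estimates; cf.~\cite[Section~6.2]{BR97}.

\begin{lemma}\label{lem:exact}
Under assumptions $1$ and $3$ there is $t_*>0$, depending only on $\beta$, such that for $0\le t\le t_*$,
$$
\Nex(A(t))\ge\tfrac12\beta^2dt^2,\qquad \bigl\|\bigl(N-\Nex(A(t))\bigr)A(t)\bigr\|\le Ct\sqrt d .
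$$
Moreover, $\|(H-E)Y^0\|\le\sqrt d$ for $E=\langle Y^0,HY^0\rangle$.
\end{lemma}

\begin{proof}
We say that $O=\sum_XO_X$ has type $(k,s)$ if each $O_X$ acts on a nonempty set $X$ of at most $k$ modes and $\sum_{X\ni l}\|O_X\|\le s$ for all $l$. Write $\langle O\rangle=\langle Y^0,OY^0\rangle$. The vectors $(O_X-\langle O_X\rangle)Y^0$ have norm at most $\|O_X\|$ and are orthogonal for disjoint sets $X$. Hence
\begin{equation}\label{eq:type}
|\langle O\rangle|\le ds,\qquad\|(O-\langle O\rangle)Y^0\|^2\le\sum_l\Bigl(\sum_{X\ni l}\|O_X\|\Bigr)^2\le ds^2 .
\end{equation}
Since $H$ has type $(2,1)$, the last assertion follows.

Only overlapping terms contribute to $[H,O]$, which therefore has type $(k+1,2(k+2)s)$. So the $j$-fold commutator $\mathrm{ad}_H^jN$ has type $(j+1,2^{j-1}(j+2)!)$. We apply \eqref{eq:type} term by term to
$$
e^{\iu tH}Ne^{-\iu tH}=\sum_{j\ge0}\frac{(\iu t)^j}{j!}\,\mathrm{ad}_H^jN,\qquad t\le\tfrac14 .
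$$
As $NY^0=0$, this gives the second bound. The terms $j=0,1$ have expectation zero, and the term $j=2$ has expectation $t^2\sum_l\|Q_lHY^0\|^2$. Projecting onto $u_{l'}$ in all modes $l'\ne l$ shows that $\|Q_lHY^0\|\ge\beta$. Thus $\Nex(A(t))\ge\beta^2dt^2-Cdt^3$.
\end{proof}

\section{Reduction to two-level systems}\label{sec:two}

\subsection{Block Hamiltonians}
Let $u_\sigma=\bigotimes_{l\in L(\sigma)}u_l$, and let $u'_\sigma$ be the product over the other leaves. These vectors span $\cU_\sigma$ and $\cV_\sigma$. We define $K_\sigma$ on $\cH_\sigma$ by
$$
\langle f,K_\sigma g\rangle=\langle f\otimes u_\sigma',(H-E)(g\otimes u'_\sigma)\rangle .
$$
The shift by $E$ only changes the phase of $Y_\sigma(t)$. The space $\wh\cU_\sigma$ has dimension at most two. If the dimension is two, as will always turn out to be the case, we choose an orthonormal basis $u_\sigma,w_\sigma$ in which the Galerkin matrix of $hK_\sigma$ is
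$$
\bG_\sigma=\begin{pmatrix}0&\theta_\sigma\\ \theta_\sigma&\delta_\sigma\end{pmatrix}\qquad\text{with }\theta_\sigma\ge0 .
$$
We set $\mu_\sigma=\max_{l\in L(\sigma)}\|Q_lw_\sigma\|$ and $N_\sigma=\sum_{l\in L(\sigma)}\|Q_lw_\sigma\|^2$.

\begin{lemma}\label{lem:block}
Let assumptions $1$--$3$ hold and $h\le1/3$.
\begin{enumerate}[(i)]
\item For a leaf $l$ we have $\dim\wh\cU_l=2$, $\beta h/2\le\theta_l\le h$, $|\delta_l|\le2h$ and $\mu_l=N_l=1$.
\item Let $\tau=(\tau_1,\tau_2)$ with $\dim\wh\cU_{\tau_1}=\dim\wh\cU_{\tau_2}=2$. In the basis $e_{00}=u_{\tau_1}\otimes u_{\tau_2}$, $e_{10}=w_{\tau_1}\otimes u_{\tau_2}$, $e_{01}=u_{\tau_1}\otimes w_{\tau_2}$, $e_{11}=w_{\tau_1}\otimes w_{\tau_2}$, the Galerkin matrix of $hK_\tau$ is
\begin{equation}\label{eq:G}
\bG=\bG_{\tau_1}\otimes\bI+\bI\otimes\bG_{\tau_2}+\bV,\qquad \bV_{0j,0k}=\bV_{j0,k0}=0\quad(j,k=0,1),
\end{equation}
where $\bV$ is Hermitian and $\|\bV\|\le8h\mu_{\tau_1}$.
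\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|K_l\|\le2$, and $v=K_lu_l$ is orthogonal to $u_l$ with $\beta\le\|v\|\le1$. Furthermore,
$$
Q_le^{-\iu hK_l}u_l=-\iu\int_0^hQ_le^{-\iu tK_l}v\,dt=-\iu h(v+v')\qquad\text{with }\|v'\|\le h\|v\| .
$$
So $w_l$ is a multiple of $v+v'$, and $\theta_l=h|\langle w_l,v\rangle|$ lies between $h\|v\|(1-h)/(1+h)$ and $h\|v\|$.

(ii) Let $\mathcal E_l(O)=\tr_l(OP_l)$. Comparing the terms of $H$ one by one gives
$$
K_\tau=K_{\tau_1}+K_{\tau_2}+\sum_{l\in L(\tau_1)}\sum_{l'\in L(\tau_2)}W_{ll'},\qquad W_{ll'}=(\mathrm{id}-\mathcal E_l)(\mathrm{id}-\mathcal E_{l'})H_{ll'} .
$$
Here $\|W_{ll'}\|\le4\|H_{ll'}\|$ and $P_lW_{ll'}P_l=P_{l'}W_{ll'}P_{l'}=0$, which yields \eqref{eq:G}. On $\wh\cU_{\tau_1}$, the operator $Q_l$ has norm at most $\mu_{\tau_1}$. Since $W_{ll'}=Q_lW_{ll'}+P_lW_{ll'}Q_l$, the Galerkin matrix of $W_{ll'}$ has norm at most $8\mu_{\tau_1}\|H_{ll'}\|$. Assumption 2 bounds the sum.
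\end{proof}

\subsection{The recursion}
The substep at $\tau$ computes $z=e^{-\iu\bG}e_{00}$. Let $\wt z=z-z_{00}e_{00}$ and $b=\|\wt z\|$. If $b>0$, then $w_\tau$ equals $\wt z/b$ up to a phase, and
\begin{equation}\label{eq:rec}
\theta_\tau=\frac{|\langle\bG e_{00},z\rangle|}{b},\qquad\delta_\tau=\frac{\langle\wt z,\bG\wt z\rangle}{b^2}.
\end{equation}
We introduce the weights
\begin{equation}\label{eq:q}
q_1=\frac{|z_{10}|^2+|z_{11}|^2}{b^2},\qquad q_2=\frac{|z_{01}|^2+|z_{11}|^2}{b^2}.
\end{equation}
Because $Q_lu_{\tau_j}=0$ for $l\in L(\tau_j)$, we obtain
\begin{equation}\label{eq:mult}
\|Q_lw_\tau\|^2=q_j\|Q_lw_{\tau_j}\|^2\quad(l\in L(\tau_j)),\qquad N_\tau=q_1N_{\tau_1}+q_2N_{\tau_2}.
\end{equation}
We always number the two subtrees so that $\theta_{\tau_1}\ge\theta_{\tau_2}$, and we abbreviate
$$
x=\theta_{\tau_1},\qquad y=\theta_{\tau_2},\qquad r=y^2/x^2,\qquad D=\max(|\delta_{\tau_1}|,|\delta_{\tau_2}|).
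$$
The following lemma concerns only the $4\times4$ matrix \eqref{eq:G} and is proved in the Appendix. Its error terms are quadratic in the smaller coupling $y$. This is what allows us to treat trees of unbounded height.

\begin{lemma}[One Galerkin substep]\label{lem:merge}
For every $\Lambda\ge1$ there are $\theta_\flat\in(0,\frac12]$, $\eta,\gamma,c\in(0,1)$ and $C>0$ with the following property. Let $0<y\le x\le1$, $D\le\eta$ and $\|\bV\|\le\eps y$ with $\eps\le\Lambda$. If $x\ge\theta_\flat$, let in addition $\eps\le\eta$. Then $b>0$, and the quantities \eqref{eq:rec} and \eqref{eq:q} satisfy:
\begin{enumerate}[(a)]
\item $\theta_\tau^2\le\min(1,\,x^2+y^2+\|\bV\|^2)$. If $x<\theta_\flat$, then $\theta_\tau^2\ge x^2+y^2/2$. If $x\ge\theta_\flat$, then $\theta_\tau\ge\theta_\flat$.
\item $|\delta_\tau|\le(1-cy^2)D+C\eps(x+D)r$.
\item $q_1\le1-cr$, \ $q_2\le\min(1-c,Cr)$, \ and $q_1+q_2\le1+C(x+\eps)r$.
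\item $q_j\le(\theta_{\tau_j}/\theta_\tau)^{2\gamma}$ for $j=1,2$, \ and $q_1^{1/\gamma}+q_2^{1/\gamma}\le1$.
\end{enumerate}
\end{lemma}

\subsection{Bounds along the tree}
From now on, $\theta_\flat,\eta,\gamma$ are the constants for $\Lambda=16/\beta$. We call a subtree $\sigma$ {\it small} if $\theta_\sigma<\theta_\flat$, and {\it large} otherwise. We call it {\it early} if it is a leaf or if both its direct subtrees are small.

The interaction $\bV$ need not be weak near the leaves. But as $\theta_\sigma$ grows, the excitation in $w_\sigma$ spreads over many spins, and so the interaction has become weak by the time $\theta_\sigma$ reaches $\theta_\flat$. The next lemma makes this precise.

\begin{lemma}\label{lem:tree}
Under assumptions $1$--$3$ there are $h_0\in(0,\theta_\flat)$ and $C_0\geq 1$, depending only on $\beta$, such that for $h\le h_0$ Lemma~\ref{lem:merge} applies at every inner vertex. For all $\sigma\le\bar\tau$ we have $\dim\wh\cU_\sigma=2$ and
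\begin{equation}\label{eq:inv}
\beta h/2\le\theta_\sigma\le1,\qquad\mu_\sigma\le(h/\theta_\sigma)^\gamma,\qquad|\delta_\sigma|\le3C_0h^{\gamma/2}.
\end{equation}
Every small subtree is early, and every early subtree has $N_\sigma\le C_0$.
\end{lemma}

\begin{proof}
The function
$$
g(\theta)=\int_{\beta h/2}^{\theta}\Bigl((h/s)^{\gamma/2}+s\Bigr)\frac{ds}s,\qquad\beta h/2\le\theta\le1,
$$
is increasing and bounded by $\bar g=(2/\gamma)(2/\beta)^{\gamma/2}+1$. We set $C_0=e^{C_1\bar g}$, with $C_1$ chosen below. Together with the assertions, we prove by induction over the height that
\begin{equation}\label{eq:early}
\max\Bigl(\frac{|\delta_\sigma|+h^{\gamma/2}}{3h^{\gamma/2}},\ N_\sigma\Bigr)\le e^{C_1g(\theta_\sigma)}\qquad\text{for early }\sigma .
\end{equation}
For leaves, everything follows from Lemma~\ref{lem:block}(i).

Let $\tau=(\tau_1,\tau_2)$. Lemma~\ref{lem:block}(ii) and the induction hypothesis give $\|\bV\|\le\eps y$ with
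$$
\eps=\Lambda\mu_{\tau_1}\le\Lambda\min\bigl(1,(h/x)^\gamma\bigr).
$$
So Lemma~\ref{lem:merge} applies if $3C_0h_0^{\gamma/2}\le\eta$ and $\Lambda(h_0/\theta_\flat)^\gamma\le\eta$. Part (a) gives the bounds for $\theta_\tau$ and shows that $\tau$ is large unless it is early. Part (d) and \eqref{eq:mult} give the bound for $\mu_\tau$.

Suppose that $\tau$ is early. Then $\tau_1,\tau_2$ are small and hence early. Put $\lambda=((h/x)^{\gamma/2}+x)r$. By (a), we have $1+r/2\le\theta_\tau^2/x^2\le2+\Lambda^2$, and therefore
$$
g(\theta_\tau)-g(x)\ge c\lambda .
$$
From $h/x\le2/\beta$ and $x\le1$ we get $\eps\le C(h/x)^{\gamma/2}$ and $\eps x\le\Lambda h^{\gamma/2}(h/x)^{\gamma/2}$. Hence (b), (c) and \eqref{eq:mult} yield
$$
|\delta_\tau|+h^{\gamma/2}\le(1+C\lambda)(D+h^{\gamma/2}),\qquad N_\tau\le(1+C\lambda)\max(N_{\tau_1},N_{\tau_2}).
$$
The constants $c,C$ in the last two displays do not depend on $C_1$. With $C_1=C/c$, and since $g(y)\le g(x)$, we obtain \eqref{eq:early} for $\tau$. This implies the asserted bounds for $\delta_\tau$ and $N_\tau$.

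If $\tau$ is not early, then $x\ge\theta_\flat$, and (b) gives
$$
|\delta_\tau|\le(1-cy^2)\,3C_0h^{\gamma/2}+Ch^\gamma y^2 .
$$
This is at most $3C_0h^{\gamma/2}$ if $h_0$, which is chosen last, is sufficiently small.
\end{proof}

\section{The step size barrier}\label{sec:barrier}
Let $\chi$ be the number of subtrees of $\bar\tau$ with exactly two leaves. For matrix product states, $\chi=1$.

\begin{theorem}[One time step]\label{thm:one}
Under assumptions $1$--$3$ there are $h_0,c_0,C>0$ and $\gamma\in(0,1)$, depending only on $\beta$, such that the rank-augmenting step with $0<h\le h_0$ satisfies
\begin{align}
|\langle Y^0,\wh Y^1\rangle|&\ge\tfrac14,\label{eq:overlap}\\
\Nex(\wh Y^1)&\le C\min(1+dh^2,\,\chi)^{1-\gamma},\label{eq:count}\\
\|Q_lZ\|&\le e^{-c_0h^2\dep(l)}\|Z\|\quad\text{for all leaves $l$ and all }Z\in\mathrm{span}(Y^0,\wh Y^1).\label{eq:decay}
\end{align}
Compared with the exact solution,
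\begin{equation}\label{eq:threshold}
\|\wh Y^1-A(h)\|\le2h\sqrt d\qquad\text{and}\qquad|\langle A(h),\wh Y^1\rangle|\le C(dh^2)^{-\gamma/2}.
\end{equation}
\end{theorem}

By \eqref{eq:threshold}, the error of the step tends to $0$ as $dh^2\to0$ and to $\sqrt2$ as $dh^2\to\infty$. In the second case, \eqref{eq:count} and Lemma~\ref{lem:exact} give
$$
\Nex(\wh Y^1)/\Nex(A(h))\le C(dh^2)^{-\gamma}\to0 .
$$
For the Ising chain, the step thus reproduces a vanishing fraction of the change in magnetization. For matrix product states, $\Nex(\wh Y^1)\le C$ for all $d$, and by \eqref{eq:decay} the motion dies out exponentially beyond a distance $O(h^{-2})$ from the root.

\begin{proof}
We take $h_0\le t_*$ as in Lemmas~\ref{lem:exact} and~\ref{lem:tree}.

(i) {\it Overlap.} The upper left entry of $e^{-\iu\bG_\sigma}$ has modulus at least $\cos\omega$, where $\omega^2=\theta_\sigma^2+\delta_\sigma^2/4$; see \eqref{eq:rabi}. At the root, the variation-of-constants formula and \eqref{eq:inv} give
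$$
|\langle Y^0,\wh Y^1\rangle|=|z_{00}|\ge\cos^2\sqrt{1+Ch^\gamma}-8h .
$$
Since $\cos^21>0.29$, this proves \eqref{eq:overlap} for small $h_0$.

(ii) {\it Decay.} At every inner vertex, $r\ge\beta^2h^2/4$. So Lemma~\ref{lem:merge}(c) gives $q_1,q_2\le e^{-2c_0h^2}$. By \eqref{eq:mult}, $\|Q_lw_{\bar\tau}\|\le e^{-c_0h^2\dep(l)}$. As $Q_lY^0=0$, this is \eqref{eq:decay}.

(iii) {\it Number of excitations.} We have $\Nex(\wh Y^1)\le N_{\bar\tau}$, and $N_{\bar\tau}\le C_0$ if $\bar\tau$ is small. For a large subtree $\tau$, let $m_\tau\ge1$ be the number of subtrees of $\tau$ that are both large and early. We show by induction that
\begin{equation}\label{eq:Nm}
N_\tau\le C_2\,m_\tau^{1-\gamma}\qquad\text{with }C_2=C_0\max(1,C/c),
\end{equation}
where $c,C$ are those of Lemma~\ref{lem:merge}. This is clear if $\tau$ is early. Otherwise $\tau_1$ is large. If $\tau_2$ is small, then $m_\tau=m_{\tau_1}$, and (c) gives
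$$
N_\tau\le(1-cr)C_2m_\tau^{1-\gamma}+CrC_0\le C_2m_\tau^{1-\gamma}.
$$
If $\tau_2$ is large, then $m_\tau=m_{\tau_1}+m_{\tau_2}$, and H\"older's inequality and (d) give
$$
q_1m_{\tau_1}^{1-\gamma}+q_2m_{\tau_2}^{1-\gamma}\le\bigl(q_1^{1/\gamma}+q_2^{1/\gamma}\bigr)^\gamma m_\tau^{1-\gamma}\le m_\tau^{1-\gamma}.
$$
This proves \eqref{eq:Nm}.

All proper subtrees of an early subtree are small. The large early subtrees are therefore disjoint. They are not leaves, so $m_{\bar\tau}\le\chi$. By (a) and $\|\bV\|\le8h$, we have $\theta_\sigma^2\le h^2|\sigma|+64h^2(|\sigma|-1)$. A large subtree thus has at least $\theta_\flat^2/(65h^2)$ leaves, and $m_{\bar\tau}\le Cdh^2$. This proves \eqref{eq:count}.

(iv) {\it Comparison with $A(h)$.} Both $A(h)$ and $\wh Y^1$ are within the distance $h\|(H-E)Y^0\|\le h\sqrt d$ of $e^{-\iu hE}Y^0$. For the second bound in \eqref{eq:threshold} we may assume $dh^2\ge1$. Let $\Pi$ be the spectral projection of $N$ for the interval $[0,\beta^2dh^2/4]$. Chebyshev's inequality with Lemma~\ref{lem:exact}, and Markov's inequality with \eqref{eq:count}, give
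$$
\|\Pi A(h)\|^2\le C(dh^2)^{-1},\qquad\|(I-\Pi)\wh Y^1\|^2\le C(dh^2)^{-\gamma}.
$$
The bound follows from $|\langle A(h),\wh Y^1\rangle|\le\|\Pi A(h)\|+\|(I-\Pi)\wh Y^1\|$.
\end{proof}

\section{Freezing over many time steps}\label{sec:freeze}
One might hope that the growing ranks repair the defect in later steps. With the truncation of Section~\ref{subsec:trunc} they do not, because the region of nontrivial ranks spreads from the root at a speed that is bounded independently of $d$. To keep assumption 3 valid outside this region, we require one of two conditions:
\begin{enumerate}[(A)]
\item $|\dep(l)-\dep(l')|\le1$ whenever $H_{ll'}\ne0$.
\item Inequality \eqref{eq:beta} holds for all density matrices $\rho_{l'}$.
\end{enumerate}
Condition (A) always holds on complete binary trees, and it holds for nearest-neighbor chains represented as matrix product states in their natural order. Condition (B) holds for the Ising chain \eqref{eq:ising}.

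\begin{theorem}[Freezing]\label{thm:freeze}
Let assumptions $1$--$3$ and either {\rm(A)} or {\rm(B)} hold. There are $h_1,c_1,C>0$, depending only on $\beta$, with the following property. For $0<h\le h_1$ and $0<\vartheta\le1$ there is an integer $m\le Ch^{-2}\log(2/\vartheta)$ such that the rank-adaptive integrator with hierarchical SVD truncation satisfies, for all $k\ge0$,
$$
\|Q_lY^k\|\le\vartheta\,e^{-c_1h^2(\dep(l)-km)}\,\|Y^k\|\qquad\text{whenever }\dep(l)\ge km .
$$
\end{theorem}

A binary tree has at most $2^j$ leaves of depth at most $j$. For fixed $\beta,h,\vartheta$ and $T$, the theorem therefore gives
\begin{equation}\label{eq:frozen}
\lim_{d\to\infty}\ \max_{kh\le T}\ \Nex(Y^k)/d=0
\end{equation}
along every sequence of systems and trees that satisfy its assumptions. The normalized expectation of an averaged observable $d^{-1}\sum_lO_l$, with $O_l$ acting on spin $l$ and $\|O_l\|\le1$, differs from its initial value by at most $2(\Nex(Y^k)/d)^{1/2}$. For the Ising chain, the computed magnetization thus tends to the constant $1$, while the exact one is at most $1-\beta^2t^2$ for $t\le t_*$ and all $d$. For matrix product states we even have
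$$
\Nex(Y^k)\le Ckh^{-2}\log(2/\vartheta)\qquad\text{for all }d .
$$
We do not claim that this dependence on $k$, $h$ and $\vartheta$ is sharp.

\begin{proof}
Let $h_1,c_1$ be the constants $h_0,c_0$ of Theorem~\ref{thm:one} for $\beta/2$ in place of $\beta$. Put $\lambda=e^{-c_1h^2}$ and $\vartheta'=\min(\vartheta,\beta/8)$, and let $m$ be the smallest integer with $\lambda^{m-1}\le\vartheta'/4$. We prove by induction over $k$ that for every leaf with $\dep(l)\ge km$, the tensor $Y^k$ has a unit vector $u_l^k$ as a tensor factor in mode $l$, and that $P_l^k=u_l^k(u_l^k)^*$ satisfies
\begin{equation}\label{eq:ind}
\|P_l^k-P_l\|\le\vartheta'\lambda^{\dep(l)-km}.
\end{equation}
This implies the theorem, because then $\|Q_lY^k\|=\|P_l^k-P_l\|\,\|Y^k\|$. The case $k=0$ is trivial. We write $Q_l^k=I-P_l^k$.

Let $\dep(l)\ge(k+1)m$, and let $\tau$ be the subtree of depth $km+1$ that contains $l$. By the induction hypothesis, $Y^k=\bigl(\bigotimes_{j\in L(\tau)}u_j^k\bigr)\otimes Z$ for some $Z\in\cH_\tau'$. The substeps at all $\sigma\le\tau$ are therefore those of a step on the tree $\tau$ alone. That step starts from $\bigotimes_ju_j^k$, and its Hamiltonian is the partial expectation of $H$ in the state $Z/\|Z\|$. Up to a constant, this Hamiltonian consists of the pair terms within $L(\tau)$ and the one-spin terms
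$$
H_j+\sum_{j'\notin L(\tau)}\tr_{j'}(H_{jj'}\rho_{j'}),
$$
where $\rho=(\rho_{j'})$ are the one-spin density matrices of $Y^k/\|Y^k\|$. It satisfies assumptions 1 and 2.

For assumption 3, let $j\in L(\tau)$. Since $\|M_j(\rho)\|\le1$, we have
$$
\|Q_j^kM_j(\rho)P_j^k\|\ge\|Q_jM_j(\rho)P_j\|-2\vartheta' .
$$
Under (B), the norm on the right is at least $\beta$. Under (A), each spin $j'$ coupled to $j$ has depth at least $km$, so that $\rho_{j'}-P_{j'}$ has trace norm at most $2\vartheta'$. The norm on the right is then at least $\beta-2\vartheta'$. In both cases assumption 3 holds with $\beta/2$.

We can thus apply \eqref{eq:decay} to the space $\wh\cU_\tau$. With \eqref{eq:nested} we obtain
$$
\|Q_l^k\wh Y^{k+1}\|\le\zeta\|\wh Y^{k+1}\|,\qquad\zeta=\lambda^{\dep(l)-km-1}\le\tfrac14\vartheta'\lambda^{\dep(l)-(k+1)m}.
$$
The largest singular value $s_1$ of the $l$th matricization of $\wh Y^{k+1}$ hence satisfies $s_1^2\ge(1-\zeta^2)\|\wh Y^{k+1}\|^2$. The remaining ones have Euclidean norm at most $\zeta\le\vartheta$, and so $r_l=1$. The projection at the leaf is the last one that acts on mode $l$. Therefore $Y^{k+1}$ has the first left singular vector $u_l^{k+1}$ as a factor. From $s_1\|Q_l^ku_l^{k+1}\|\le\|Q_l^k\wh Y^{k+1}\|$ we get
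$$
\|P_l^{k+1}-P_l^k\|=\|Q_l^ku_l^{k+1}\|\le2\zeta .
$$
Adding \eqref{eq:ind} and using $\lambda^m\le1/4$ gives \eqref{eq:ind} for $k+1$.
\end{proof}

\section{Non-interacting spins}\label{sec:free}
We finally consider
\begin{equation}\label{eq:free}
H=-\sum_{l=1}^d\sigma_x^{(l)},\qquad u_l=(1,0)^\top,
\end{equation}
on the complete binary tree with $d=2^p$ leaves. The exact solution has rank one. It has $\langle Y^0,A(t)\rangle=(\cos t)^d$, $\Nex(A(t))=d\sin^2t$, and the magnetization $\cos2t$.

\subsection{Limits and exponents}
We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

\begin{theorem}[Non-interacting spins]\label{thm:free}
For \eqref{eq:free} on the complete binary tree and $0<h\le1/2$, the following holds.
\begin{enumerate}[(i)]
\item For fixed $h$, we have $\langle Y^0,\wh Y^1\rangle\to1/3$ as $d\to\infty$.
\item For $dh^2\ge1$, we have $\Nex(\wh Y^1)\asymp(dh^2)^{\log_2(3/2)}$.
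\item Let the hierarchical SVD truncate all ranks to one after each step, and let $T>0$. Along a sequence of pairs $(h,d)$ with $h\to0$, the error of the magnetization $1-2\Nex(Y^k)/d$ tends to zero uniformly for $kh\le T$ if and only if $dh^2\to0$.
\end{enumerate}
\end{theorem}

By (ii), the power law in \eqref{eq:count} cannot be replaced by a constant or a logarithm, and necessarily $\gamma\le\log_2(4/3)$.

\begin{proof}
Here $\bV=0$, and all $\delta_\sigma$ vanish by \eqref{eq:freedelta}. Let $\theta_j$ be the value of $\theta_\sigma$ for the subtrees of height $j$. Formulas \eqref{eq:rec}--\eqref{eq:mult} become
\begin{equation}\label{eq:map}
\theta_0=h,\qquad\theta_{j+1}=\frac{2\theta_j\cos\theta_j}{\sqrt{1+\cos^2\theta_j}},
\end{equation}
\begin{equation}\label{eq:closed}
\langle Y^0,\wh Y^1\rangle=\cos^2\theta_{p-1},\qquad\Nex(\wh Y^1)=2\sin^2\theta_{p-1}\prod_{j=0}^{p-2}\frac2{1+\cos^2\theta_j}.
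\end{equation}
We have $2(1-\theta_j^2)\le\theta_{j+1}^2/\theta_j^2\le2$. Hence there is a first index $j_0$ with $\theta_{j_0}\ge1/2$, and $\sum_{j<j_0}\theta_j^2\le3/4$. By Lemma~\ref{lem:Phi}, $\theta_j\in[\frac12,1]$ for all $j\ge j_0$. It follows that
\begin{equation}\label{eq:size}
2^{j_0}h^2\asymp1,\qquad\theta_j^2\asymp\min(2^jh^2,1).
\end{equation}
In the variable $\log\theta$, the map \eqref{eq:map} has the derivative $1-\theta\tan\theta/(1+\cos^2\theta)$. On $[\frac12,1]$ this is decreasing with values in $[-0.3,0.9]$. The map is thus a contraction there, and its fixed point $\theta_\infty$ is given by $\cos^2\theta_\infty=1/3$. So $\theta_j=\theta_\infty+O(0.9^{j-j_0})$ for $j\ge j_0$, which proves (i).

The factors in \eqref{eq:closed} are $1+O(\theta_j^2)$ for $j<j_0$ and $\frac32+O(0.9^{j-j_0})$ for $j\ge j_0$. With \eqref{eq:size} this gives $\Nex(\wh Y^1)\asymp(3/2)^{p-j_0}$ for $dh^2\ge1$, which is (ii).

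For (iii), we use the basis $(1,0)^\top,(0,\iu)^\top$ in each mode. The substep at a vertex of height $j+1$ yields $f_j\otimes f_j$ with $f_j=\cos\theta_j\,u_\sigma+\sin\theta_j\,(-\iu w_\sigma)$, where $\sigma$ has height $j$. Removing the component along the initial state and normalizing gives $-\iu w$ at height $j+1$. By induction, all coefficients of $\wh Y^1$ are positive. By \eqref{eq:map} and \eqref{eq:closed}, the number $\nu=\|Q_l\wh Y^1\|$ equals
$$
\nu=h\,\frac{\sin\theta_{p-1}}{\theta_{p-1}}\prod_{j=0}^{p-2}\frac{2\cos\theta_j}{1+\cos^2\theta_j}\le h .
$$
The basis tensor in which only spin $l$ is excited has the coefficient $\nu\prod_{j<p}\cos\theta_j$. Every spin therefore has the same density matrix
$$
\begin{pmatrix}1-\nu^2&s\\ s&\nu^2\end{pmatrix}\qquad\text{with}\qquad\nu\cos^2\theta_{p-1}\prod_{j<p}\cos\theta_j\le s\le\nu .
$$
Its dominant eigenvector is $e^{\iu\alpha\sigma_x}u_l$, where $\tan2\alpha=2s/(1-2\nu^2)$ and hence $\alpha=s(1+O(h^2))$. So $Y^1$ is a multiple of $\bigotimes_le^{\iu\alpha\sigma_x}u_l$. The multiple is nonzero, since the dominant singular vectors of all matricizations are positive by Perron's theorem.

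The rotation $\bigotimes_le^{\iu\alpha\sigma_x}$ commutes with $H$ and hence with the integrator. The magnetization of $Y^k$ is therefore $\cos2k\alpha$, and its error tends to zero uniformly if and only if $\alpha/h\to1$. If $dh^2\to0$, then $\sum_{j<p}\theta_j^2\le dh^2\to0$, and the above formulas give $\alpha/h\to1$. Conversely, $\alpha/h\le(1+O(h^2))\sin\theta_{p-1}/\theta_{p-1}$. So $\alpha/h\to1$ forces $\theta_{p-1}\to0$, and then $dh^2\to0$ by \eqref{eq:size}.
\end{proof}

\subsection{Size of the effect and comparison with other integrators}
Table~\ref{tab:free} evaluates \eqref{eq:map}--\eqref{eq:closed} for $h=0.1$. The step misses about $9\%$ of the change in magnetization for $d=64$, and more than half of it for $d=1024$. The experiments in \cite{CLS23} use $d\le16$ and $h=0.01$, which is far below the barrier.

\begin{table}[ht]
\caption{One step with $h=0.1$ for non-interacting spins, without truncation.}\label{tab:free}
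\centering
\begin{tabular}{l|ccccc}
$d$&16&64&256&1024&4096\\ \hline
$\langle Y^0,\wh Y^1\rangle$&0.925&0.750&0.446&0.334&0.333\\
$\langle Y^0,A(h)\rangle$&0.923&0.726&0.277&0.006&0.000\\ \hline
$\Nex(\wh Y^1)$&0.156&0.579&1.83&4.50&10.1\\
$\Nex(A(h))$&0.159&0.638&2.55&10.2&40.8
\end{tabular}
\end{table}

The TTN format itself is not responsible. Applied to \eqref{eq:free} at rank one, the projector-splitting integrator of \cite{CLW21} evolves each leaf exactly, and its other substeps only contribute phases. The BUG integrator without augmentation \cite[Section~4.4]{CLS23} also has exact leaf bases. It returns a multiple of $A(h)$, but of norm $(\cos h)^d$. Including the old bases restores the norm, and for $dh^2\gg1$ it does so by holding the spins back.

\begin{thebibliography}{99}
\bibitem{AC25} D.~Appel\"o and Y.~Cheng. Robust implicit adaptive low rank time-stepping methods for matrix differential equations. {\em J. Sci. Comput.}, 102, 2025.
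\bibitem{BR97} O.~Bratteli and D.~W. Robinson. {\em Operator Algebras and Quantum Statistical Mechanics 2}. Springer, second edition, 1997.
\bibitem{CKL22} G.~Ceruti, J.~Kusch, and C.~Lubich. A rank-adaptive robust integrator for dynamical low-rank approximation. {\em BIT Numer. Math.}, 62:1149--1174, 2022.
\bibitem{CKLS24} G.~Ceruti, J.~Kusch, C.~Lubich, and D.~Sulz. A parallel basis update and Galerkin integrator for tree tensor networks. arXiv:2412.00858, 2024.
\bibitem{CL22} G.~Ceruti and C.~Lubich. An unconventional robust integrator for dynamical low-rank approximation. {\em BIT Numer. Math.}, 62:23--44, 2022.
\bibitem{CLS23} G.~Ceruti, C.~Lubich, and D.~Sulz. Rank-adaptive time integration of tree tensor networks. {\em SIAM J. Numer. Anal.}, 61:194--222, 2023. arXiv:2201.10291.
\bibitem{CLW21} G.~Ceruti, C.~Lubich, and H.~Walach. Time integration of tree tensor networks. {\em SIAM J. Numer. Anal.}, 59:289--313, 2021.
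\bibitem{CSTWZ21} A.~M. Childs, Y.~Su, M.~C. Tran, N.~Wiebe, and S.~Zhu. Theory of Trotter error with commutator scaling. {\em Phys. Rev. X}, 11:011020, 2021.
\bibitem{DSZ26} M.~Dolbeault, P.~Sachsenmaier, and F.~Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710, 2026.
\bibitem{FMESWM26} M.~Fr\"ohlich, R.~M. Milbradt, M.~Eigel, A.~Sander, R.~Wille, and C.~B. Mendl. Basis-update and Galerkin time integration in canonical matrix-product-state form. arXiv:2608.16994, 2026.
\bibitem{G10} L.~Grasedyck. Hierarchical singular value decomposition of tensors. {\em SIAM J. Matrix Anal. Appl.}, 31:2029--2054, 2010.
\bibitem{JPFD78} R.~Jullien, P.~Pfeuty, J.~N. Fields, and S.~Doniach. Zero-temperature renormalization method for quantum systems. I. Ising model in a transverse field in one dimension. {\em Phys. Rev. B}, 18:3568--3578, 1978.
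\bibitem{K99} W.~Kohn. Nobel Lecture: Electronic structure of matter---wave functions and density functionals. {\em Rev. Mod. Phys.}, 71:1253--1266, 1999.
\bibitem{KS26} J.~Kusch and D.~Sulz. Robust second-order time integration of tree tensor networks. arXiv:2610.11747, 2026.
\bibitem{PHG26} N.~A. Petersson, C.~Hodges-Heilmann, and S.~G\"unther. Dynamical simulations of Schr\"odinger's equation via rank-adaptive tensor decompositions. arXiv:2603.13990, 2026.
\bibitem{ZMKMP15} M.~P. Zaletel, R.~S.~K. Mong, C.~Karrasch, J.~E. Moore, and F.~Pollmann. Time-evolving a matrix product state with long-ranged interactions. {\em Phys. Rev. B}, 91:165112, 2015.
\end{thebibliography}

\appendix
\section{Analysis of a Galerkin substep}
We prove Lemma~\ref{lem:merge}, beginning with the case $\bV=0$, $D=0$. Only the notation of Section~\ref{sec:two} is used.

\subsection*{The unperturbed recursion}
For $\bV=0$ and $D=0$, formula \eqref{eq:rec} gives
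$$
\theta_\tau=\Phi(x,y):=\frac{x\sin x\cos y+y\cos x\sin y}{\sqrt{1-\cos^2x\cos^2y}} .
$$

\begin{lemma}\label{lem:Phi}
For $0<y\le x\le1$,
$$
\min(x^2,\tfrac14)+\frac{y^2}{60}\le\Phi(x,y)^2\le1-\frac{y^2}{60}.
$$
\end{lemma}

\begin{proof}
Put $s=x^2$, $t=y^2$, $\xi=x\cot x$ and $\zeta=y\cot y$. Then $\cot1\le\xi\le\zeta\le1-t/3$ and $\xi\le1-s/3$, where $\cot^21>2/5$. Dividing the numerator and denominator of $\Phi$ by $\sin x\sin y$ gives
$$
\Phi^2=\frac{(s\zeta+t\xi)^2}{\Delta},\qquad\Delta=st+t\xi^2+s\zeta^2\le3s .
$$
The upper bound follows from
\begin{align*}
\frac{(1-\Phi^2)\Delta}{st}&=1+\xi^2\,\frac{1-t}s+\zeta^2\,\frac{1-s}t-2\xi\zeta\\
&\ge(1-\xi)^2-t\xi\bigl(\xi-\tfrac23\bigr)+\zeta^2(1-s)
\ \ge\ \frac{s^2}9+\Bigl(\frac25-\frac13\Bigr)(1-s)\ \ge\ \frac1{20}.
\end{align*}
With $s'=\min(s,\frac14)$, the lower bound follows from
$$
(\Phi^2-s')\Delta=s\zeta^2(s-s')+t(2s\xi\zeta-s's-s'\xi^2)+t^2\xi^2\ge st\bigl(\xi^2-\tfrac14\bigr)\ge\frac{3st}{20}.
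$$
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:merge}}
All constants, including those in $O$-terms, depend only on $\Lambda$. We use $D\le1$ throughout.

\medskip\noindent
(i) {\it Comparison with the uncoupled flow.} Let $(a_j,b_j)^\top=e^{-\iu\bG_{\tau_j}}(1,0)^\top$ and $\omega_j^2=\theta_{\tau_j}^2+\delta_{\tau_j}^2/4\le5/4$. Then
\begin{equation}\label{eq:rabi}
a_j=e^{-\iu\delta_{\tau_j}/2}\cos\omega_j+\frac{\iu}2\delta_{\tau_j}\kappa_j,\qquad b_j=-\iu\theta_{\tau_j}\kappa_j,\qquad\kappa_j=e^{-\iu\delta_{\tau_j}/2}\,\frac{\sin\omega_j}{\omega_j}.
\end{equation}
In particular, $|a_j|\ge\cos\omega_j\ge2/5$ and $4/5\le|\kappa_j|\le1$.

For $0\le t\le1$, let $z(t)=e^{-\iu t\bG}e_{00}$, and let $f(t)$ be the corresponding solution for $\bV=0$. We omit the argument when $t=1$, so that $f=(a_1,b_1)^\top\otimes(a_2,b_2)^\top$. By \eqref{eq:G},
$$
\bG e_{00}=xe_{10}+ye_{01}+ve_{11}\qquad\text{with }|v|\le\|\bV\| .
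$$
For $R=\|\bG e_{00}\|$ and $\Lambda'=1+\Lambda^2$ we have
\begin{equation}\label{eq:R}
x^2+y^2\le R^2\le x^2(1+\Lambda'r),\qquad\|z(t)-e_{00}\|\le R,\qquad b\le R .
\end{equation}
If $b>0$, then also $\theta_\tau\le R$. The parts $z^{(k)}=(z_{0k},z_{1k})^\top$ satisfy
\begin{equation}\label{eq:blocks}
\iu\dot z^{(0)}=\bG_{\tau_1}z^{(0)}+\bB^*z^{(1)},\qquad\iu\dot z^{(1)}=\bB z^{(0)}+(\bG_{\tau_1}+\delta_{\tau_2}\bI+\bV')z^{(1)}.
\end{equation}
Here $\|\bB-y\bI\|\le\eps y$ and $\|\bV'\|\le\eps y$, and the first column of $\bB$ is $(y,v)^\top$. Variation of constants gives $\|z(t)-f(t)\|\le\eps y$, and we have $\|f^{(1)}(t)\|\le y$. The equation for $z^{(0)}-f^{(0)}$ then has the inhomogeneity $\bB^*z^{(1)}-yf^{(1)}=O(\eps y^2)$. Altogether, uniformly for $0\le t\le1$,
\begin{equation}\label{eq:compare}
\|z^{(1)}\|\le(1+\eps)y,\qquad\|z^{(1)}-f^{(1)}\|\le\eps y,\qquad\|z^{(0)}-f^{(0)}\|=O(\eps y^2).
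\end{equation}
In (ii) and (iii) we prove (a) together with the bounds
\begin{equation}\label{eq:lower}
|z_{10}|\ge x/4,\qquad|z_{01}|\ge y/4,
\end{equation}
which imply $b\ge x/4$.

\medskip\noindent
(ii) {\it The case $x<\theta_\flat$.} Since $a_2=1+O(y^2)$, we get $z_{10}=-\iu\kappa_1x+O(y^2)$ from \eqref{eq:compare}. Integrating the second equation of \eqref{eq:blocks} gives $z^{(1)}=-\iu(y,v)^\top+O((x+D)y)$. As $\kappa_1=1+O(x+D)$, it follows that
$$
\langle\bG e_{00},z\rangle=-\iu\kappa_1\bigl(R^2+O((x+D)y^2)\bigr),\qquad b^2=|\kappa_1|^2\bigl(R^2+O((x+D)y^2)\bigr).
$$
For small $x+D$ this yields \eqref{eq:lower} and $\theta_\tau^2=R^2+O((x+D)y^2)\ge x^2+y^2/2$. We choose $\theta_\flat\le1/2$ and $\eta$ accordingly, with $(1+\Lambda')\theta_\flat^2\le1$ so that $\theta_\tau\le R\le1$. From here on $\theta_\flat$ is fixed, while $\eta$ may be decreased.

\medskip\noindent
(iii) {\it The case $x\ge\theta_\flat$.} We have $|f_{10}|\ge8x/25$ and $|f_{01}|\ge8y/25$. For small $\eta$, \eqref{eq:compare} therefore gives \eqref{eq:lower} and
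$$
\theta_\tau^2=\Psi+O(\eps y^2),\qquad\Psi=\frac{|xb_1a_2+ya_1b_2|^2}{1-|a_1a_2|^2}.
$$
The denominator is at least $|b_1|^2\ge(4\theta_\flat/5)^2$. By \eqref{eq:rabi}, $\Psi$ is thus a smooth function of $(x,y^2,\delta_{\tau_1},\delta_{\tau_2})$ on $[\theta_\flat,1]\times[0,1]\times[-1,1]^2$. It equals $x^2$ for $y=0$, so its derivatives with respect to $\delta_{\tau_1}$ and $\delta_{\tau_2}$ are $O(y^2)$. Hence
$$
\theta_\tau^2=\Phi(x,y)^2+O((\eps+D)y^2).
$$
For small $\eta$ the remainder has modulus at most $y^2/60$, and Lemma~\ref{lem:Phi} gives $\theta_\flat\le\theta_\tau\le1$.

\medskip\noindent
(iv) {\it Proof of} (b). We have
\begin{align*}
\langle\wt z,(\bG-\bV)\wt z\rangle={}&\delta_{\tau_1}(|z_{10}|^2+|z_{11}|^2)+\delta_{\tau_2}(|z_{01}|^2+|z_{11}|^2)\\
&+2\,\Re(y\,\overline{z_{10}}z_{11}+x\,\overline{z_{01}}z_{11}).
\end{align*}
By \eqref{eq:compare}, replacing $z$ with $f$ changes this by $O(\eps(x+D)y^2)$. Energy conservation in each two-level system gives $2\theta_{\tau_j}\Re(\overline{a_j}b_j)=-\delta_{\tau_j}|b_j|^2$. For $\wt f=f-f_{00}e_{00}$ we thus find
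\begin{equation}\label{eq:freedelta}
\langle\wt f,(\bG-\bV)\wt f\rangle=\delta_{\tau_1}|f_{10}|^2+\delta_{\tau_2}|f_{01}|^2 .
\end{equation}
Since $\bV_{10,10}=0$, we have $|\langle\wt z,\bV\wt z\rangle|\le2\|\bV\|\,b\,\|z^{(1)}\|=O(\eps xy^2)$. Finally, $\|\wt f\|^2=b^2+O(\eps y^2)$. Together these estimates give
$$
b^2|\delta_\tau|\le D(b^2-|f_{11}|^2)+O(\eps(x+D)y^2).
$$
Now (b) follows from $|f_{11}|\ge16xy/25$ and $x/4\le b\le\sqrt{1+\Lambda'}\,x$.

\medskip\noindent
(v) {\it Proof of} (c) {\it and} (d). By \eqref{eq:q},
$$
q_1=1-\frac{|z_{01}|^2}{b^2},\qquad q_2=1-\frac{|z_{10}|^2}{b^2}=\frac{\|z^{(1)}\|^2}{b^2},\qquad q_1+q_2=1+\frac{|z_{11}|^2}{b^2}.
$$
So (c) follows from \eqref{eq:R}, \eqref{eq:compare}, \eqref{eq:lower} and $|z_{11}|\le(x+\eps)y$. With the constants of (c), we choose $\gamma\in(0,1)$ so small that $\gamma\Lambda'\le c$ and $(1-c)^{1-\gamma}(C(1+\Lambda'))^\gamma\le1$. Then
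\begin{align*}
q_1&\le e^{-cr}\le(1+\Lambda'r)^{-\gamma}\le(x/R)^{2\gamma},\\
q_2&\le(1-c)^{1-\gamma}(Cr)^\gamma\le\bigl(r/(1+\Lambda')\bigr)^\gamma\le(y/R)^{2\gamma}.
\end{align*}
Since $\theta_\tau\le R$ and $x^2+y^2\le R^2$, this proves (d). \hfill$\Box$

\end{document}
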